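\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,booktabs,enumerate,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Local Radial Regression up to the Boundary:\\ The Optimal Rate at Every Query of an Unknown Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of a query's label probability when only the labels and the distances from the covariates to the query are used.
Local radial regression (LRR) is known to attain the optimal $L^2$ risk $n^{-2\beta/(2\beta+d)}$ for $\beta$-H\"older distributions on $\R^d$, provided that a fixed ball around the query lies in the support.
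Near the boundary of the support, we show that its risk is at least of order $n^{-2/(2+d)}$, whatever polynomial is fitted.
To remove this restriction, we propose \emph{median radial regression (MRR)}, the median of three radially weighted label averages.
Each weight function is insensitive to a smooth boundary unless the distance to that boundary falls in one interval, and the three intervals are disjoint.
We prove that MRR attains $n^{-2\beta/(2\beta+m)}$ for every $\beta>1$, uniformly over all queries of an unknown $m$-dimensional $C^\beta$ manifold with boundary.
The theorem also covers jumps of the covariate density and non-Euclidean dissimilarities.
Lower bounds for arbitrary radial estimators show that the assumed smoothness of the boundary cannot be reduced.
\end{abstract}

\textbf{Keywords:} Nonparametric classification, Boundary bias, Intrinsic dimension, Minimax rate

\section{Introduction}
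\label{sec:intro}

A standard route to supervised classification is to estimate the label probability $\eta(X_*)=\Prob(Y=1\mid X=X_*)$ at a query $X_*$ and to compare the estimate with $1/2$.
The kernel smoother and the $k$-nearest neighbor ($k$-NN) estimator do this from very little information: they use the $i$-th observation only through its label $Y_i$ and its distance $r_i$ to the query.
We call such estimators \emph{radial}.
They remain available when the covariates have no usable coordinates, and for Lipschitz $\eta$ they adapt to the intrinsic dimension of the data \citep{kpotufe2011}.

Higher smoothness of $\eta$ can be exploited by correcting the bias.
Local polynomial regression \citep[LPoR;][]{fan1996} does so with the coordinates of the covariates.
Radial corrections include $k$-NN with signed weights \citep{samworth2012}, multiscale $k$-NN \citep{okuno2020}, and the local radial regression (LRR) of \citet{cao2021}, who proved the optimal pointwise rate $n^{-2\beta/(2\beta+d)}$.

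These radial corrections depend on a cancellation between opposite directions, which requires a full ball of data around the query.
The cancellation fails near the boundary of the support.
The bias there depends on the distance to the boundary and on its curvature, and a radial estimator observes neither.
We show that the optimal rate can nevertheless be attained at every query (Table~\ref{tab:rates}).

\begin{table}[!ht]
\centering
\caption{Pointwise $L^2$ risk on a support with smooth boundary. The first two rows concern a domain in $\R^d$, $d\ge2$. The last row allows any intrinsic dimension $m\le d$.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & Covariate information & Fixed interior query & Worst query\\
\midrule
LPoR & $X_i-X_*$ & $n^{-2\beta/(2\beta+d)}$ & $n^{-2\beta/(2\beta+d)}$\\
LRR & $r_i$ & $n^{-2\beta/(2\beta+d)}$ & at least $n^{-2/(2+d)}$\\
\textbf{Proposed} MRR & $r_i$ & $n^{-2\beta/(2\beta+m)}$ & $n^{-2\beta/(2\beta+m)}$\\
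\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item (\textbf{Methodology}) Section~\ref{subsec:MRR} defines \emph{median radial regression (MRR)}. It has a closed form, and it estimates neither the boundary nor a tangent space.
\item (\textbf{Theory}) Theorem~\ref{theo:main} establishes the risk bound of \citet{cao2021} under much weaker conditions. The query may lie at any distance from the boundary, the density may jump, the ambient dimension is replaced by the intrinsic one, and the distance need not be Euclidean. No condition on a design matrix is needed. To our knowledge, no radial estimator was previously shown to attain the optimal rate for $\beta>1$ uniformly up to an unknown boundary, even for planar domains.
\item (\textbf{Sharpness}) Theorem~\ref{theo:sharp} determines the minimax rate of radial estimators for each smoothness $\kappa>1$ of the boundary. It equals the rate of LPoR if and only if $\kappa\ge\beta$. Theorem~\ref{theo:corner} shows that corners cannot be allowed in general, even if the design is known.
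\end{itemize}

\paragraph{Organization of this paper:}
Section~\ref{sec:background} reviews LRR and its boundary bias.
Section~\ref{sec:MRR} presents MRR and the main results, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

Sections~\ref{subsec:setting} and \ref{subsec:notation} fix the setting and the notation.
Section~\ref{subsec:LRR} recalls the known guarantee for LRR, and Section~\ref{subsec:boundary} explains what happens to it near a boundary.

\subsection{Problem Setting}
\label{subsec:setting}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ is a measurable space with a dissimilarity $\rho:\mathcal X^2\to[0,\infty)$.
Given a query $X_*$, put $r_i:=\rho(X_i,X_*)$.
An estimator of $\eta(X_*)\in[0,1]$ is \emph{radial} if it is a measurable function of $X_*$ and $(r_i,Y_i)_{i=1}^n$.
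Its plug-in classifier is $\ind(\hat\eta\ge1/2)$.
The excess risk of a classifier is its error probability minus that of $\ind(\eta\ge1/2)$.
On $\R^d$, $\rho$ is the Euclidean distance unless stated otherwise.

\subsection{Notation}
\label{subsec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about the origin.
As in \citet{cao2021}, $\lfloor s\rfloor$ is the largest integer \emph{strictly} below $s$.
A measurable function $g$ on $B_R$ is called \emph{$s$-H\"older}, with constant $L$, if
\[
|g(z)-T(z)|\le L\|z\|^s\qquad(z\in B_R)
\]
for a polynomial $T$ of degree at most $\lfloor s\rfloor$ whose coefficients are bounded by $L$.
This is a condition at the origin only.
We call $T$ the Taylor polynomial and put $\nabla g(0):=\nabla T(0)$.
The class $C^s$ consists of functions whose derivatives of order $\lfloor s\rfloor$ are H\"older continuous with exponent $s-\lfloor s\rfloor$.
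Positive constants $c,C$ may change from line to line.

\subsection{Local Radial Regression}
\label{subsec:LRR}

Let $\mathcal E$ be a finite set of non-negative integers containing $0$, and let $h>0$.
With boxcar weights and squared loss, LRR is
\begin{equation}
\hat\eta^{(\mathrm{LRR})}(X_*):=\hat f(0),\qquad
\hat f:=\argmin_{f\in\mathrm{span}\{r^e:\,e\in\mathcal E\}}\ \sum_{i:\,r_i\le h}\{Y_i-f(r_i)\}^2 .
\label{eq:LRR}
\end{equation}
Theorem~1 of \citet{cao2021} concerns $\mathcal X=\R^d$ and $\mathcal E=\{0,2,\dots,2\lfloor\beta/2\rfloor\}$, with the estimate set to $0$ when the fit is ill-conditioned. It assumes that
\begin{enumerate}[{(C-1)}]
\item the density $\mu$ of $X$ is bounded away from zero on a fixed ball around $X_*$;
\item $\mu$ and $\eta\mu$ are $\beta$-H\"older on that ball;
\item the fit is ill-conditioned only with exponentially small probability.
\end{enumerate}
For $h\to0$ with $nh^d$ growing polynomially, it concludes that the $L^2$ risk at $X_*$ is at most $C\max\{h^{2\beta},1/(nh^d)\}$.

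\subsection{Boundary Bias}
\label{subsec:boundary}

When coordinates are available, boundary bias is well understood.
LPoR corrects it automatically \citep{fan1996,audibert2007}.
Local linear regression has been extended to unknown manifolds by \citet{bickel2007} and, including the boundary, by \citet{cheng2013}.
For density estimation on a manifold, \citet{berry2017} estimate the direction and the distance to the boundary and then correct the kernel.

For radial estimators, the closest work is \citet{cattaneo2025}, who study planar domains and queries lying exactly on the boundary.
They show that polynomial regression on the distance has the usual bias if the boundary is smooth, and a bias of order $h$ near a kink.
They also show that no radial estimator has uniform error of smaller order than $n^{-1/4}$, up to logarithms, over rectifiable boundaries.

Queries that are close to the boundary but not on it are not covered by these results.
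They cause trouble even if the boundary is flat, and adding odd powers of $r$ does not help.

\begin{prop}
\label{prop:failure}
Let $d\ge2$. Let $X$ be uniform on a compact smooth domain $\Omega\subset\{0\le x_1\le1\}$ that agrees with $\{x_1\ge0\}$ near the origin, and let $\eta(x)=1/2+x_1/4$.
For any $\mathcal E$ and any $h=h_n\to0$ with $nh^d\to\infty$, the risk $\mathcal R(x):=\E\{\hat\eta^{(\mathrm{LRR})}(x)-\eta(x)\}^2$ satisfies, for large $n$,
\[
\sup_{x\in\Omega}\mathcal R(x)\ge c\,n^{-2/(2+d)},\qquad
\int_\Omega\mathcal R(x)\diff x\ge c\,n^{-3/(3+d)} .
\]
\end{prop}

The proof is in Appendix~\ref{app:failure}.
Hence (C-1) cannot be removed without changing the estimator.

\section{Median Radial Regression}
\label{sec:MRR}

We define the estimator in Section~\ref{subsec:MRR} and explain its mechanism in Section~\ref{subsec:relation}.
Section~\ref{subsec:rate} gives the convergence rate, and Section~\ref{subsec:sharp} gives the lower bounds.

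\subsection{Median Radial Regression (MRR)}
\label{subsec:MRR}

Fix positive integers $m$, $p$ and $J$.
They are the intrinsic dimension, the order of the kernel, and a bound on the number of boundaries near a query.
For a smooth density on a single manifold with boundary, $J=1$.

For $k=1,\dots,2J+1$, let $I_k:=\big(\frac{k}{2J+2},\frac{k+1}{2J+2}\big)$.
Choose a $C^\infty$ function $\lambda_k$ with compact support in $I_k$ such that
\begin{equation}
\int\lambda_k(t)\diff t=\frac12,\qquad \int t^i\lambda_k(t)\diff t=0\quad(i=1,\dots,p).
\label{eq:moments}
\end{equation}
For instance, multiply a non-negative bump by a polynomial of degree $p$. Then \eqref{eq:moments} is a linear system with a positive definite matrix.
Define $K_k:=K_k^{[m]}$ by
\begin{equation}
K_k^{[m]}(r):=
\begin{cases}
\Big(-\dfrac{1}{2\pi r}\dfrac{\mathrm d}{\mathrm dr}\Big)^{(m-1)/2}\lambda_k(r) & (m\text{ odd}),\\[3mm]
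\displaystyle\int_{\R}K_k^{[m+1]}\big(\sqrt{r^2+u^2}\big)\diff u & (m\text{ even}).
\end{cases}
\label{eq:kernel}
\end{equation}
In both cases $K_k(r)=F_k(r^2)$ for some $F_k\in C^\infty[0,\infty)$, and $K_k(r)=0$ for $r\ge\sup I_k$.

With these signed weights, we fit a constant by local radial least squares:
\[
\hat\eta_{h,k}(X_*):=\argmin_{\theta\in[0,1]}\sum_{i=1}^nK_k(r_i/h)\,(Y_i-\theta)^2
\]
if $\sum_iK_k(r_i/h)>0$, and $\hat\eta_{h,k}(X_*):=0$ otherwise.
This is the weighted label average, clipped to $[0,1]$.
The \emph{median radial regression (MRR)} estimator is
\[
\hat\eta_h(X_*):=\operatorname{median}\{\hat\eta_{h,1}(X_*),\dots,\hat\eta_{h,2J+1}(X_*)\}.
\]

\subsection{Relation to Existing Kernel Methods}
\label{subsec:relation}

Consider an integrable radial kernel on $\R^m$ with bounded support, and let $\lambda(|t|)$ be its one-dimensional marginal.
If a flat boundary lies at distance $\tau h$ from the query, the first-order bias is proportional to $h\int_\tau^\infty t\lambda(t)\diff t$.
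This vanishes for all $\tau\ge0$ only if $\lambda=0$.
Thus no single kernel works at every query.

The kernel $K_k$ has marginal $\lambda_k(|t|)$, so its first-order bias vanishes for all $\tau\notin I_k$.
In fact, its integral against any polynomial of degree at most $p$ vanishes on every hyperplane whose distance from the origin is outside $I_k$.
Such a hyperplane can be shifted or slightly bent without affecting the kernel integrals to high order.
As a result, the numerator and the denominator of the label average are those of an interior query, multiplied by a common factor $1/2$ or $1$.
A boundary can therefore spoil only one of the kernels, and the median discards that estimate.

Some ingredients are classical.
The passage between dimensions in \eqref{eq:kernel} is the inversion of the Radon transform for radial functions, also known as the dimension walk \citep{wendland2005}.
Its even case is Hadamard's method of descent.
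Medians of one-sided linear filters are used to preserve edges in signal processing \citep{heinonen1987}.
We are not aware of an earlier use of these devices to cancel the bias caused by an unobserved boundary.

\subsection{Convergence Rate Analysis}
\label{subsec:rate}

Let $\beta>1$; for $\beta\le1$ no bias correction is needed.
Fix $R,l\in(0,1]$ and a H\"older constant $L\ge1$.
We assume that there is a measurable map $\Phi:B_R\subset\R^m\to\mathcal X$ with $\Phi(0)=X_*$ satisfying the following conditions.
The map $\Phi$ and the functions below are unknown to the estimator.

\begin{enumerate}[{(A}-1{)}]
\item The law of $X$ is the sum of a measure carried by $\{x:\rho(x,X_*)\ge l\}$ and the image under $\Phi$ of the measure on $B_R$ with density
\[
\mu(z)=\sum_{j=1}^J\mu_j(z)\,\ind(\varphi_j(z)\ge0).
\]
Each $\mu_j\ge0$ is $(\beta-1)$-H\"older. Each $\varphi_j$ is $\beta$-H\"older with $|\varphi_j(0)|+\|\nabla\varphi_j(0)\|\ge l$. Moreover, $\mu_1(0)\ge l$ and $\varphi_1(0)\ge0$.
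\item The function $\xi(z):=\rho(\Phi(z),X_*)^2$ is $(\beta+1)$-H\"older, $\xi(0)=0$, and $\xi(z)\ge l\|z\|^2$.
\item There is a $\beta$-H\"older function $\eta_0$ that equals $\eta\circ\Phi$ at $0$ and on $\{\mu>0\}$.
\end{enumerate}

The sets $\{\varphi_j=0\}$ are boundaries of the support or jumps of the density.
They may pass through the query or arbitrarily close to it.
The following cases are verified in Appendix~\ref{app:example}.

\begin{ex}
\label{ex:conditions}
\leavevmode
\begin{enumerate}[(i)]
\item Conditions (C-1) and (C-2) imply (A-1)--(A-3) with $m=d$ and $J=1$.
\item Let $X$ have a positive $C^{\beta-1}$ density on a compact $m$-dimensional $C^\beta$ submanifold of $\R^d$, with or without boundary, and let $\eta\in C^\beta$. Then (A-1)--(A-3) hold at every point of the support, with $J=1$ and common constants.
\item The same holds, for general $J$, if the law of $X$ is a mixture of $J$ positive $C^{\beta-1}$ densities, each restricted to a compact $C^\beta$ domain of a smooth $m$-dimensional Riemannian manifold, and $\rho$ is the geodesic distance of that manifold. On $\R^m$, $\rho^2$ may also be the Bregman divergence of a smooth strongly convex function.
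\end{enumerate}
\end{ex}

\begin{theorem}
\label{theo:main}
Assume (A-1)--(A-3) and let $p\ge2\lfloor\beta\rfloor-1$.
For all $n\ge1$ and $h>0$,
\[
\E\{\hat\eta_h(X_*)-\eta(X_*)\}^2\le C\max\Big\{h^{2\beta},\frac1{nh^m}\Big\}.
\]
Moreover, for all $u>0$,
\begin{equation}
\Prob\big(|\hat\eta_h(X_*)-\eta(X_*)|>Ch^\beta+u\big)\le C\exp(-c\,nh^mu^2).
\label{eq:tail}
\end{equation}
The constants depend only on $\beta,m,J,R,l,L$ and the functions $\lambda_k$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
The constants involve neither the distance from the query to a boundary nor the ambient dimension.
The intrinsic dimension need not be known either.
For $n\ge3$, put $N_*:=\max\{1,\#\{i:r_i\le1/\log n\}\}$, and let $\hat m$ be a positive integer nearest to $\log(n/N_*)/\log\log n$.
Let $\hat\eta$ be MRR computed with $\hat m$ in place of $m$ and with $h=n^{-1/(2\beta+\hat m)}$.
This estimator is still radial.

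\begin{coro}
\label{coro:rate}
Suppose that the assumptions of Theorem~\ref{theo:main} hold with common constants at every point of a set $\Omega$. Then
\[
\sup_{X_*\in\Omega}\E\{\hat\eta(X_*)-\eta(X_*)\}^2\le C\,n^{-2\beta/(2\beta+m)}.
\]
If $\Prob(X\in\Omega)=1$, the integrated risk obeys the same bound.
If in addition $\Prob(0<|\eta(X)-1/2|\le t)\le Lt^\alpha$ for some $\alpha\ge0$ and all $t>0$, the plug-in classifier has expected excess risk at most $C\,n^{-\beta(1+\alpha)/(2\beta+m)}$.
\end{coro}

The regression rate cannot be improved by any estimator, radial or not, since it is already minimax at an interior point of $\R^m$ \citep{stone1980}.

\subsection{Sharpness of the Boundary Condition}
\label{subsec:sharp}

LPoR requires only that the support fill a fixed fraction of each small ball around the query \citep{audibert2007}.
Theorem~\ref{theo:main} asks for more, and we now show that every radial estimator needs it.

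Let $\mathcal X=\R^d$, $m=d$, $X_*=0$, $\Phi(z)=z$ and $J=R=1$.
Let $\mathcal Q(\beta,\kappa)$ be the class of distributions satisfying (A-1)--(A-3), except that $\varphi_1$ is required to be $\kappa$-H\"older instead of $\beta$-H\"older.

\begin{theorem}
\label{theo:sharp}
Let $d\ge2$, $\beta,\kappa>1$ and $s:=\min\{\beta,\kappa\}$.
If $L$ is large enough and $l$ is small enough, then
\[
c\,n^{-2s/(2s+d)}\le\inf_{\tilde\eta\ \mathrm{radial}}\ \sup_{\mathcal Q(\beta,\kappa)}\E\{\tilde\eta(X_*)-\eta(X_*)\}^2\le C\,n^{-2s/(2s+d)},
\]
and MRR attains the upper bound.
For $\kappa<\beta$, the lower bound holds even if $X$ is uniform on its support and $\eta$ is affine.
\end{theorem}

For $d=2$ and $\kappa\searrow1$, the root mean squared error approaches the rate $n^{-1/4}$ of \citet{cattaneo2025}.
Theorem~\ref{theo:sharp} gives every rate between theirs and the optimal one.
The next result shows that a single known corner already forces their rate, up to a logarithm.

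\begin{theorem}
\label{theo:corner}
Let $X$ be uniform on $[0,1]^2$.
There is a set $\mathcal H$ of label probabilities, bounded in $C^\beta$ for every $\beta$, such that for large $n$ every radial estimator satisfies
\[
\sup_{X_*\in[0,1]^2}\ \sup_{\eta\in\mathcal H}\E\{\tilde\eta(X_*)-\eta(X_*)\}^2\ge c\,(n\log n)^{-1/2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}
\label{sec:conclusion}

Labels and distances to the query suffice for rate-optimal estimation at every point of an unknown smooth manifold with boundary.
MRR attains this rate with three fixed kernels and a median, and the boundary smoothness that it requires is the least possible for a radial method.
Our results concern rates.
The kernels oscillate, so the constants can be large when $m$ or $p$ is large, and we have not optimized the functions $\lambda_k$ for small samples.

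\appendix

\section{Proofs}
\label{app:proofs}

Appendix~\ref{app:main} proves Theorem~\ref{theo:main} using the two propositions of Appendix~\ref{app:support}.
The other statements are proved afterwards.
We put $q:=\lfloor\beta\rfloor$, so that $q\ge\max\{1,\beta-1\}$ and $p\ge2q-1\ge q$.
In Appendices~\ref{app:main} and \ref{app:support}, all constants, including those in $O(\cdot)$ and a small $h_0>0$, depend only on the quantities listed in Theorem~\ref{theo:main}.

\subsection{Proof of Theorem~\ref{theo:main}}
\label{app:main}

The error never exceeds $1$, so we may assume $h\le h_0$.
Define
\[
\hat D_k:=\frac1{nh^m}\sum_{i=1}^nK_k(r_i/h),\qquad
\hat S_k:=\frac1{nh^m}\sum_{i=1}^nK_k(r_i/h)Y_i,
\]
and let $D_k$ and $S_k$ be their expectations. The proof has three steps.

\paragraph{Step 1: Choice of coordinates.}
We use the usual proof of the Morse lemma.
Let $T$ be the Taylor polynomial of $\xi$.
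Since $\beta+1>2$, (A-2) implies that $T$ has no constant or linear term and that its quadratic part is at least $l\|z\|^2$.
Hence $T(z)=z^\top M(z)z$ for a symmetric matrix polynomial $M$ with bounded coefficients and $M(0)\succeq lI$.

By the inverse function theorem, $\Psi(z):=M(z)^{1/2}z$ is a diffeomorphism on a ball of fixed radius.
Both $\Psi$ and its inverse have bounded derivatives of each fixed order, and $T=\|\Psi\|^2$.
We replace $\Phi$ by $\Phi\circ\Psi^{-1}$ on a smaller ball.
This composes all functions with a smooth map fixing the origin, and multiplies each $\mu_j$ by a smooth positive Jacobian.
The discarded part of the chart has dissimilarity bounded away from zero, by (A-2).
Thus (A-1)--(A-3) remain true with new constants, again denoted by $R,l,L$, and now
\begin{equation}
\xi(z)=\|z\|^2+O(\|z\|^{\beta+1}).
\label{eq:normal}
\end{equation}

\paragraph{Step 2: Evaluation of the bias.}
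Put $g_j:=\{\eta_0-\eta_0(0)\}\mu_j$.
For $h_0<l$, substituting $z=hw$ gives
\begin{align*}
D_k&=\sum_{j=1}^J\int F_k\big(\xi(hw)/h^2\big)\,\mu_j(hw)\,\ind(\varphi_j(hw)\ge0)\diff w,\\
S_k-\eta(X_*)D_k&=\sum_{j=1}^J\int F_k\big(\xi(hw)/h^2\big)\,g_j(hw)\,\ind(\varphi_j(hw)\ge0)\diff w .
\end{align*}
By (A-2), both integrals may be restricted to $\|w\|\le l^{-1/2}$. On this ball,
\begin{align*}
F_k\big(\xi(hw)/h^2\big)&=K_k(\|w\|)+O(h^{\beta-1}),\\
\mu_j(hw)&=\sum_{i=0}^{q-1}h^iU_{j,i}(w)+O(h^{\beta-1}),\\
h^{-1}g_j(hw)&=\sum_{i=0}^{q-1}h^iV_{j,i}(w)+O(h^{\beta-1}).
\end{align*}
Here $U_{j,i}$ and $V_{j,i}$ are homogeneous polynomials of degrees $i$ and $i+1$ with bounded coefficients.
The first line follows from \eqref{eq:normal}, as $F_k$ is Lipschitz.
The third line holds because the remainder $O(\|z\|^{\beta-1})$ of $\mu_j$ is multiplied by $\eta_0(z)-\eta_0(0)=O(\|z\|)$.

Let $\tau_j$ be the number that Proposition~\ref{prop:curved} associates with $\varphi_j$ and $h$.
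Call $k$ \emph{good} if $|\tau_j|\notin I_k$ for all $j$.
The $2J+1$ intervals are disjoint, so at least $J+1$ indices are good.
For a good $k$, Proposition~\ref{prop:curved} and $V_{j,i}(0)=0$ give
\[
D_k=\sum_{j=1}^J\chi_k(\tau_j)\mu_j(0)+O(h^{\beta-1}),\qquad
h^{-1}\{S_k-\eta(X_*)D_k\}=O(h^{\beta-1}),
\]
where $\chi_k(\tau_j)\in\{0,1/2,1\}$.
Since $\varphi_1(0)\ge0$, we have $\tau_1\ge0$ and hence $\chi_k(\tau_1)\ge1/2$.
Therefore, for small $h_0$ and every good $k$,
\begin{equation}
D_k\ge l/4,\qquad |S_k-\eta(X_*)D_k|\le Ch^\beta .
\label{eq:bias}
\end{equation}

\paragraph{Step 3: Concentration and the median.}
Let $\Delta:=\max_k(|\hat S_k-S_k|+|\hat D_k-D_k|)$.
Suppose that $\Delta\le l/8$ and that $k$ is good.
Then \eqref{eq:bias} yields $\hat D_k\ge l/8$ and
\[
|\hat\eta_{h,k}(X_*)-\eta(X_*)|\le\frac{|\hat S_k-\eta(X_*)\hat D_k|}{\hat D_k}\le\frac8l\,(Ch^\beta+\Delta).
\]
If $\Delta>l/8$, the right-hand side exceeds $1$, so it still bounds the error.
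The good indices form a majority, so the median lies between two good estimates. Thus
\begin{equation}
|\hat\eta_h(X_*)-\eta(X_*)|\le C(h^\beta+\Delta).
\label{eq:deterministic}
\end{equation}

The variables $K_k(r_i/h)$ and $K_k(r_i/h)Y_i$ are bounded.
They vanish unless $r_i\le h$, an event of probability at most $Ch^m$.
Bernstein's inequality gives $\Prob(\Delta>u)\le C\exp(-cnh^mu^2)$ for $0<u\le1$.
Together with \eqref{eq:deterministic}, this proves \eqref{eq:tail} for $u\le1$.
For $u>1$ the probability in \eqref{eq:tail} is zero.
Integrating \eqref{eq:tail} against $2u\diff u$ gives the risk bound. \qed

\subsection{Supporting Propositions}
\label{app:support}

Fix $k$, and write $(a,b):=I_k$, $\lambda:=\lambda_k$ and $\mathsf K(w):=K_k(\|w\|)$.
The function $\mathsf K$ is smooth on $\R^m$ and has compact support in $\{\|w\|<b\}$.
We split $w=(t,y)\in\R\times\R^{m-1}$; for $m=1$, integration over $y$ is omitted.
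For $\tau\in[-\infty,\infty]$ with $|\tau|\notin I_k$, put
\[
\chi_k(\tau):=0\quad(\tau\le-b),\qquad \chi_k(\tau):=\tfrac12\quad(|\tau|\le a),\qquad \chi_k(\tau):=1\quad(\tau\ge b).
\]

\begin{prop}[Flat boundary]
\label{prop:flat}
Let $P$ be a polynomial on $\R^m$ of degree at most $p$.
\begin{enumerate}[(i)]
\item The function $A_P(t):=\int\mathsf K(t,y)P(t,y)\diff y$ and all its derivatives vanish whenever $|t|\notin I_k$.
\item If $|\tau|\notin I_k$, then $\int\mathsf K(w)P(w)\ind(\tau+w_1\ge0)\diff w=\chi_k(\tau)P(0)$.
\end{enumerate}
\end{prop}

\begin{proof}
For odd $m$, polar coordinates in the plane and \eqref{eq:kernel} give
\[
\int_{\R^2}K_k^{[m+2]}\big(\sqrt{r^2+\|v\|^2}\big)\diff v=2\pi\int_r^\infty sK_k^{[m+2]}(s)\diff s=K_k^{[m]}(r).
\]
For even $m$, the kernel is by definition a marginal of the kernel in dimension $m+1$.
Since $K_k^{[1]}=\lambda$, in every dimension we obtain
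\begin{equation}
\int\mathsf K(t,y)\diff y=\lambda(|t|).
\label{eq:marginal}
\end{equation}

(i) The case $m=1$ is immediate, so let $m\ge2$.
Averaging $P$ over orthogonal transformations of $y$ does not change $A_P$, and it produces a polynomial in $t$ and $\|y\|^2$.
It therefore suffices to consider the even functions
\[
A_i(t):=\int\mathsf K(t,y)\|y\|^{2i}\diff y\qquad(0\le2i\le p).
\]
The case $i=0$ is \eqref{eq:marginal}.
As $\mathsf K$ is radial, $\|y\|^2\partial_t\mathsf K=t\,y\cdot\nabla_y\mathsf K$.
Integration by parts in $y$ gives $A_{i+1}'(t)=-(m-1+2i)\,tA_i(t)$.
Each $A_i$ vanishes for $t\ge b$, so induction yields constants $c_i$ with
\[
A_i(t)=c_i\int_t^\infty s(s^2-t^2)^{i-1}\lambda(s)\diff s\qquad(t\ge0,\ i\ge1).
\]
For $0\le t\le a$, the range of integration contains the support of $\lambda$.
The integral is then a combination of the moments of $\lambda$ of orders $1,3,\dots,2i-1$, which vanish by \eqref{eq:moments}.
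Thus $A_P=0$ on $\{|t|\le a\}\cup\{|t|\ge b\}$.
This set is the closure of its interior and $A_P$ is smooth, so the derivatives vanish there as well.

(ii) Let $P$ be homogeneous of degree $i\in\{1,\dots,p\}$.
Its integral against $\mathsf K$ over $\{w_1\ge0\}$, and likewise over $\R^m$, is a multiple of $\int_0^\infty K_k(r)r^{i+m-1}\diff r$.
For $P=w_1^i$ and the half-space, the multiple is positive, and the integral equals $\int t^i\lambda(t)\diff t=0$ by \eqref{eq:marginal}.
Hence the radial integral is zero.
For $P=1$, the two integrals are $1/2$ and $1$ by \eqref{eq:marginal}.
This proves (ii) for $\tau=0$ and, in view of the support of $\mathsf K$, for $|\tau|\ge b$.
For $|\tau|\le a$, the integral differs from its value at $\tau=0$ by $\int_{-\tau}^0A_P(t)\diff t$, which is zero by (i).
\end{proof}

\begin{prop}[Curved boundary]
\label{prop:curved}
Let $\varphi$ be $\beta$-H\"older with $|\varphi(0)|+\|\nabla\varphi(0)\|\ge l$, and let $h\le h_0$.
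There is $\tau\in[-\infty,\infty]$, independent of $k$ and of the same sign as $\varphi(0)$, with the following property.
If $|\tau|\notin I_k$ and $P=\sum_{i=0}^{q-1}h^iP_i$, where each $P_i$ is a polynomial of degree at most $i+1$ with bounded coefficients, then
\[
\int\mathsf K(w)P(w)\,\ind(\varphi(hw)\ge0)\diff w=\chi_k(\tau)P(0)+O(h^{\beta-1}).
\]
\end{prop}

\begin{proof}
There is a constant $C_1$ with $|\varphi(z)-\varphi(0)|\le C_1\|z\|$.
If $|\varphi(0)|>C_1h$, the indicator is constant on $B_1$, and Proposition~\ref{prop:flat}(ii) applies with $\tau=\pm\infty$.

Otherwise $\|\nabla\varphi(0)\|\ge l/2$ for small $h_0$, and we put $\tau:=\varphi(0)/(h\|\nabla\varphi(0)\|)$.
Rotate the coordinates so that $\nabla\varphi(0)$ points along the first axis. On $B_1$,
\[
\frac{\varphi(hw)}{h\|\nabla\varphi(0)\|}=\tau+w_1+Q(w)+O(h^{\beta-1}),\qquad Q:=\sum_{i=1}^{q-1}h^iQ_i,
\]
where $Q_i$ is homogeneous of degree $i+1$ with bounded coefficients.
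The polynomial $Q$ and its derivatives are $O(h)$ on $B_1$.
Hence $\phi_\epsilon:=\tau+w_1+\epsilon Q$ satisfies $\partial_1\phi_\epsilon\ge1/2$ on $B_1$ for $0\le\epsilon\le1$.
The indicators of $\{\varphi(hw)\ge0\}$ and $\{\phi_1\ge0\}$ differ only where $|\phi_1|\le Ch^{\beta-1}$.
Integrating first in $w_1$ shows that this subset of $B_1$ has volume $O(h^{\beta-1})$.
We may therefore use the indicator of $\{\phi_1\ge0\}$.

Let $H:\R\to[0,1]$ be smooth.
Define $G(\epsilon):=\int\mathsf KP\,H(\phi_\epsilon)\diff w$ and $\mathcal T_\epsilon g:=-\partial_1(g/\partial_1\phi_\epsilon)$.
Differentiating $\nu\le q$ times and then integrating by parts $\nu$ times gives
\[
G^{(\nu)}(\epsilon)=\int\mathsf KPQ^\nu H^{(\nu)}(\phi_\epsilon)\diff w=\int H(\phi_\epsilon)\,\mathcal T_\epsilon^\nu(\mathsf KPQ^\nu)\diff w .
\]
The last integral is $O(h^\nu)$, uniformly in $\epsilon$ and $H$.
Expand $G(1)$ about $\epsilon=0$ by Taylor's formula, and let $H$ tend pointwise to $\ind(\cdot\ge0)$.
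By dominated convergence,
\[
\int\mathsf KP\,\ind(\phi_1\ge0)\diff w=\sum_{\nu=0}^{q-1}\frac1{\nu!}\int_{w_1\ge-\tau}(-\partial_1)^\nu(\mathsf KPQ^\nu)\diff w+O(h^q).
\]
The term $\nu=0$ equals $\chi_k(\tau)P(0)$ by Proposition~\ref{prop:flat}(ii), since $\deg P\le q\le p$.

Now let $\nu\ge1$.
We have $\deg P_i\le2i+1$ and $\deg Q_i\le2i$.
Hence $PQ^\nu$ is a finite sum of terms $h^iW$, where $W$ has bounded coefficients and degree at most $2i+1$.
The terms with $i\ge q$ contribute $O(h^q)$.
For the others, $\deg W\le2q-1\le p$, and Proposition~\ref{prop:flat}(i) gives
\[
\int_{w_1\ge-\tau}(-\partial_1)^\nu(\mathsf KW)\diff w=(-1)^{\nu-1}A_W^{(\nu-1)}(-\tau)=0 .
\]
Since $h^q\le h^{\beta-1}$, the assertion follows.
\end{proof}

\subsection{Proofs of Corollary~\ref{coro:rate} and Example~\ref{ex:conditions}}
\label{app:example}

\begin{proof}[Proof of Corollary~\ref{coro:rate}]
By (A-1), either $\varphi_1(0)\ge l/2$, or $\varphi_1(0)\ge0$ and $\|\nabla\varphi_1(0)\|\ge l/2$.
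In both cases $\{\varphi_1\ge0\}$ fills a fixed fraction of every small ball about $0$, and $\mu_1\ge l/2$ on such a ball.
With (A-2), this gives $cr^m\le\Prob(r_1\le r)\le Cr^m$ for small $r$.
By Chernoff's bound, $\log(n/N_*)=m\log\log n+O(1)$ outside an event of probability at most $C\exp\{-cn(\log n)^{-m}\}$.
Outside that event, $\hat m=m$ for large $n$.

Put $a_n:=n^{2\beta/(2\beta+m)}$.
For $h=n^{-1/(2\beta+m)}$ we have $nh^m=h^{-2\beta}=a_n$.
Since the error is at most $1$, \eqref{eq:tail} implies
\[
\sup_{X_*\in\Omega}\Prob(|\hat\eta(X_*)-\eta(X_*)|\ge u)\le C\exp(-ca_nu^2)\qquad(u>0).
\]
This gives both bounds on the $L^2$ risk.

For classification we use the peeling argument of \citet{audibert2007}.
With $\zeta:=|\eta(X)-1/2|$, the expected excess risk is at most $C\,\E\{\zeta\exp(-ca_n\zeta^2)\}$.
Splitting at the levels $2^ia_n^{-1/2}$, $i\ge0$, bounds it by
\[
Ca_n^{-(1+\alpha)/2}\Big\{1+\sum_{i\ge1}2^{i(1+\alpha)}\exp(-c4^{i-1})\Big\}\le Ca_n^{-(1+\alpha)/2}.\qedhere
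\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:conditions}]
(i) Take $\Phi(z)=X_*+z$ and $\varphi_1\equiv1$.
The quotient $\eta=(\eta\mu)/\mu$ is $\beta$-H\"older because $\mu$ is bounded below.

(ii) Cover the manifold by finitely many bi-Lipschitz $C^\beta$ parametrizations.
Each is defined on an open ball, and is restricted to a half-space in the case of a boundary chart.
By compactness, every query has a coordinate ball of fixed radius in one of them, and the rest of the manifold is at a distance bounded below.
Translate that ball to the origin.
Take for $\varphi_1$ the affine function defining the half-space, or $\varphi_1\equiv1$ in an interior chart.
The volume element is positive and $C^{\beta-1}$, and H\"older functions extend across a hyperplane.
This gives (A-1) and (A-3).
Finally, $\Phi(z)-\Phi(0)=T(z)+O(\|z\|^\beta)$ for a polynomial map with $T(z)=O(\|z\|)$.
Hence $\xi(z)=\|T(z)\|^2+O(\|z\|^{\beta+1})$, which gives (A-2).

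(iii) Use finitely many smooth charts.
Let $\varphi_j$ be a $C^\beta$ defining function of the $j$-th domain, with non-zero gradient on its zero set.
Relabel the domains so that the first contains the query.
In both cases $\rho^2$ is smooth near the diagonal, with positive definite Hessian in its first argument on the diagonal.
Compactness gives common constants.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:failure}}
\label{app:failure}

Let $\theta$ be uniform on the unit sphere of $\R^d$, $d\ge2$, and put
\[
\gamma(v):=\E(\theta_1\mid\theta_1\ge v)\qquad(v<1).
\]
This function is bounded, continuous and non-decreasing, and it is smooth on $(-1,1)$.
Also $\gamma(0)>0$ and $\gamma'(0)=2f_0\gamma(0)>0$, where $f_0$ is the density of $\theta_1$ at $0$.

Consider a query near the origin with first coordinate $\tau h$, where $\tau\ge0$ is fixed.
Let $N$ be the number of $r_i\le h$.
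Given $N$, the corresponding ratios $r_i/h$ are independent with a law $G_\tau$ on $(0,1)$.
Its density is proportional to $u^{d-1}\Prob(\theta_1\ge-\tau/u)$, which does not depend on $n$. Moreover,
\[
\E(Y_i\mid r_i=hu)=\eta(X_*)+\tfrac h4\,g_\tau(u),\qquad g_\tau(u):=u\,\gamma(-\tau/u).
\]
Let $b(\tau)$ be the intercept of the $L^2(G_\tau)$ projection of $g_\tau$ onto $\mathrm{span}\{u^e:e\in\mathcal E\}$.
It is continuous in $\tau$ by dominated convergence.
We claim that $b\not\equiv0$.

If $1\in\mathcal E$, subtracting $\gamma(0)u$ from $g_\tau$ does not change the intercept.
As $\tau\searrow0$, the function $\{g_\tau(u)-\gamma(0)u\}/\tau$ tends boundedly to the constant $-\gamma'(0)$.
Hence $b(\tau)/\tau\to-\gamma'(0)\ne0$.

If $1\notin\mathcal E$, take $\tau=0$, so that $g_0(u)=\gamma(0)u$.
The residual of the projection is non-zero and orthogonal to $|\mathcal E|$ monomials, which form a Chebyshev system on $(0,1)$.
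It therefore has at least $|\mathcal E|$ zeros in $(0,1)$.
If $b(0)=0$, it would consist of at most $|\mathcal E|$ monomials, and Descartes' rule would allow at most $|\mathcal E|-1$ positive zeros.
So $b(0)\ne0$, and the claim is proved.

Thus $|b|\ge c$ on some interval of values of $\tau$.
By the law of large numbers, the conditional bias of \eqref{eq:LRR} given the distances, divided by $h$, tends to $b(\tau)/4$ in probability.
At any query, the estimator is a weighted sum of $N$ labels whose weights add up to one.
Its conditional variance is therefore at least $3/(16N)$, and $\E N\le Cnh^d$.
Hence $\sup_x\mathcal R(x)\ge c\{h^2+1/(nh^d)\}$ for large $n$.
The queries with $\tau$ in the above interval have volume of order $h$.
Fatou's lemma then gives $\int_\Omega\mathcal R\ge c\{h^3+1/(nh^d)\}$.
Minimizing over $h$ proves both bounds. \qed

\subsection{Proofs of Theorems~\ref{theo:sharp} and \ref{theo:corner}}
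\label{app:lower}

We use Le Cam's two-point method \citep[Theorem~2.2]{tsybakov2009} in the following form.
Suppose that $r_1$ has the same law under two distributions, and that $\E(Y_1\mid r_1)$ equals $1/2$ under the first and $1/2+v(r_1)$ under the second.
The Kullback--Leibler divergence between the two radial samples is then at most $4n\,\E v(r_1)^2$.
If the two values of $\eta(X_*)$ differ by $t$, every radial estimator has risk at least
\begin{equation}
\frac{t^2}{16}\exp\{-4n\,\E v(r_1)^2\}
\label{eq:lecam}
\end{equation}
under one of the two distributions.
Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$.

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
The upper bound is Theorem~\ref{theo:main} with $s$ in place of $\beta$ and $h:=n^{-1/(2s+d)}$.
For the lower bound, keep this $h$ and put $t:=c_0h^s$ for a small $c_0>0$.
We construct two members of $\mathcal Q(\beta,\kappa)$ with $v(r)=t\psi(r/h)$ whose values of $\eta(0)$ differ by $t$.
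Then $n\,\E v(r_1)^2\le Cnt^2h^d\le C$, and \eqref{eq:lecam} finishes the proof.
Let $\Omega_0:=\{z:z_1\ge\|z\|^2/2\}$, a unit ball with the query on its boundary.

If $s=\beta$, let $X$ be uniform on $\Omega_0$, and take $\eta\equiv1/2$ and $\eta(z)=1/2+t\psi(\|z\|/h)$.
Both are $\beta$-H\"older with a constant independent of $n$.

Now let $s=\kappa<\beta$.
For $0<r<2$, the sphere of radius $r$ meets $\Omega_0$ in the cap $\{r\theta:\theta_1\ge r/2\}$.
We rotate each cap separately.
With $\gamma$ as in Appendix~\ref{app:failure}, put
\[
\sigma(r):=-\frac{8t\{1-\psi(r/h)\}}{r\,\gamma(r/2)},\qquad
\mathbf u(r):=\big(\sqrt{1-\sigma(r)^2},\,\sigma(r),\,0,\dots,0\big),
\]
where $\sigma(0):=0$.
For small $c_0$ we have $|\sigma|\le32t/\{h\gamma(0)\}\le1/2$. Define
\[
\Omega_1:=\{z:\|z\|<2,\ \varphi(z)\ge0\},\qquad \varphi(z):=z\cdot\mathbf u(\|z\|)-\|z\|^2/2 .
\]
The difference $\varphi(z)-(z_1-\|z\|^2/2)$ vanishes for $\|z\|\le h/4$.
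On $B_1$, its derivatives of order $i\ge0$ are $O(th^{-i})$.
Since $t=c_0h^\kappa$, the function $\varphi$ is bounded in $C^\kappa(B_1)$ uniformly in $n$.
Also $\varphi(0)=0$ and $\|\nabla\varphi(0)\|=1$.

For $j=0,1$, let $X$ be uniform on $\Omega_j$ and let $\eta(z)=1/2+jt+z_2/8$.
Both distributions belong to $\mathcal Q(\beta,\kappa)$.
Rotation preserves the area of each cap, so $r_1$ has the same law under both.
Given $r_1=r$, the mean of $X_1$ is $r\gamma(r/2)$ times the axis of the cap.
Therefore $\E(Y_1\mid r_1=r)$ equals $1/2$ for $j=0$, and for $j=1$ it equals
\[
\tfrac12+t+\tfrac18\,r\gamma(r/2)\sigma(r)=\tfrac12+t\psi(r/h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:corner}]
Let $\delta:=(n\log n)^{-1/4}\le1/4$ and $X_*:=(\delta,0)$.
Compare $\eta\equiv1/2$ with
\[
\eta(x)=\tfrac12+\tfrac14\,\psi(\|x-X_*\|)\{x_1-x_2-(1-2/\pi)\delta\}.
\]
These functions take values in $[1/4,3/4]$, and their derivatives of each order are bounded uniformly in $n$.
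Let $\mathcal H$ consist of all of them.
The two values at $X_*$ differ by $\delta/(2\pi)$.

For $\delta<r\le1/2$, the circle of radius $r$ about $X_*$ meets the square in the arc of angles $[0,\pi/2+\arcsin(\delta/r)]$.
The mean of $x_1-x_2$ over this arc is
\[
\delta+\frac{\sqrt{r^2-\delta^2}-r-\delta}{\pi/2+\arcsin(\delta/r)}=(1-2/\pi)\delta+O(\delta^2/r).
\]
Hence $|v(r)|\le C\delta^2/r$ in this range.
Also $|v(r)|\le C\delta$ for $r\le\delta$, and $v(r)=0$ for $r>1/2$.
The density of $r_1$ is at most $\pi r$, so
\[
n\,\E v(r_1)^2\le Cn\delta^4\log(1/\delta)\le C .
\]
Now \eqref{eq:lecam} gives the lower bound $c\delta^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633.

\bibitem[Berry and Sauer(2017)]{berry2017}
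Berry, T. and Sauer, T. (2017). Density estimation on manifolds with boundary. \emph{Computational Statistics \& Data Analysis}, 107:1--17.

\bibitem[Bickel and Li(2007)]{bickel2007}
Bickel, P.~J. and Li, B. (2007). Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes--Monograph Series}, 54:177--186.

\bibitem[Cao et~al.(2021)]{cao2021}
Cao, R., Okuno, A., Nakagawa, K., and Shimodaira, H. (2021). Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.

\bibitem[Cattaneo et~al.(2025)]{cattaneo2025}
Cattaneo, M.~D., Titiunik, R., and Yu, R. (2025). Estimation and inference in boundary discontinuity designs: Distance-based methods. arXiv:2510.26051, version of May 2026.

\bibitem[Cheng and Wu(2013)]{cheng2013}
Cheng, M.-Y. and Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. \emph{Journal of the American Statistical Association}, 108:1421--1434.

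\bibitem[Fan and Gijbels(1996)]{fan1996}
Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall.

\bibitem[Heinonen and Neuvo(1987)]{heinonen1987}
Heinonen, P. and Neuvo, Y. (1987). FIR-median hybrid filters. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 35:832--838.

\bibitem[Kpotufe(2011)]{kpotufe2011}
Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Okuno and Shimodaira(2020)]{okuno2020}
Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary $0$-nearest neighbour and its improved convergence rate. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Samworth(2012)]{samworth2012}
Samworth, R.~J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Annals of Statistics}, 40:2733--2763.

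\bibitem[Stone(1980)]{stone1980}
Stone, C.~J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8:1348--1360.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wendland(2005)]{wendland2005}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\end{thebibliography}

\end{document}
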